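# A SHORT CONVERGENCE PROOF FOR THE INERTIAL TSENG ALGORITHM UNDER A DEMICLOSEDNESS CONDITION, AND A COUNTEREXAMPLE WITHOUT IT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Luo and Tan stated that a self-adaptive inertial Tseng algorithm converges weakly to a solution of every solvable variational inequality with a Lipschitz pseudo-monotone operator on a Hilbert space. We show that this statement is false in infinite dimensions, already with zero inertia. We then give a short proof of it under one additional condition of demiclosedness type. The condition holds in finite dimensions, for monotone operators, and for sequentially weakly continuous operators, a property that the original proof uses without assuming it. Our proof covers the entire stated parameter range, including its endpoint. It needs neither the Alvarez–Attouch lemma nor square summability of the steps.

2010 *Mathematics Subject Classification.* 47H05, 47J20, 90C33.

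*Key words and phrases.* Variational inequality, pseudo-monotone operator, inertial algorithm, Tseng's method, weak convergence, counterexample.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $A:H\to H$. The variational inequality problem asks for $x^*\in C$ with

$$\langle Ax^*,x-x^*\rangle\ge 0,\qquad \forall x\in C. \tag{1.1}$$

We write $\Omega$ for its solution set. For monotone Lipschitz operators, the extragradient method of Korpelevich [5] solves (1.1) with two projections per iteration. The method of Tseng [11],

$$\begin{cases} y_n=P_C(x_n-\lambda Ax_n),\\ x_{n+1}=y_n-\lambda(Ay_n-Ax_n),\end{cases}$$

needs only one. Vuong [12] and Boţ, Csetnek and Vuong [3] proved weak convergence of these two methods for Lipschitz pseudo-monotone operators that are also sequentially weakly continuous. Boţ, Sedlmayer and Vuong [4] extended the second result to an inertial scheme, under a strict inequality on the parameters.

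Luo and Tan [7] combined Tseng's method with inertia and an Armijo-like search (Algorithm 1 below). Their main result, [7, Theorem 3.5], asserts weak convergence to a point of $\Omega$ whenever $A$ is Lipschitz and pseudo-monotone and $\Omega\neq\emptyset$. **As printed, this theorem is false**, as Example 4.2 shows. The faulty step is in the proof of [7, Lemma 3.4], where weak convergence of $Ay_{N_k}$ is inferred from weak convergence of $y_{N_k}$ and Lipschitz continuity. There are also two gaps in [7, Lemma 3.3]. It assumes that the inertial parameters tend to zero, and its descent constant vanishes at the permitted value $\sqrt5-2$.

We prove the theorem for all the parameters allowed in [7], under the following extra condition:

**(D)** If $u_k\in C$, $u_k\rightharpoonup z$ and $\|Au_k\|\to0$, then $z\in\Omega$.

Condition (D) is implied by the weak continuity used in [7], and it is automatic if $\dim H<\infty$ or $A$ is monotone. Without (D), we determine exactly when a run of the algorithm fails to converge weakly to a solution.

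The shortest earlier argument known to us for a result of this kind is that of [4], completed by the proof of [3, Theorem 2.1]. Like [7], it has four parts: a recursion for boundedness, square summability of the steps, the sequence lemma of Alvarez and Attouch [1], and the extraction of a subsequence with normalized perturbations. We replace the first three by one coercive energy, which controls second differences even at the endpoint. We replace the fourth by one inequality tested on a fixed ball.

Several ingredients come from earlier work. The one-step estimate is Tseng's, and the form of the energy goes back to [1]. Second differences appear in the energy estimate of Maulén, Fierro and Peypouquet [9], whose weak convergence theorem requires a strict parameter inequality. Reading off convergence of distances from the limit of an energy is a familiar device; see, e.g., [8]. Our ball argument streamlines the perturbation in [12]. The alternative it yields has counterparts for quasimonotone operators in [2, 6, 13]. The counterexample belongs to the class of pseudo-affine operators described in [3, Example 2.1].

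Section 2 fixes notation and records two lemmas. Section 3 contains the convergence proof. Section 4 gives sufficient conditions for (D) and the counterexample.

## 2. Preliminaries

The symbols $\to$ and $\rightharpoonup$ denote norm and weak convergence. The metric projection $P_C$ is nonexpansive, and $y=P_Cx$ satisfies

$$\langle x-y,y-u\rangle\ge0,\qquad\forall u\in C. \tag{2.1}$$

We use two identities, both verified by expansion:

$$2\langle w-x,y-p\rangle=\|w-p\|^2-\|x-p\|^2-\|w-y\|^2+\|x-y\|^2, \tag{2.2}$$

$$\|x+t(x-y)\|^2=(1+t)\|x\|^2-t\|y\|^2+t(1+t)\|x-y\|^2. \tag{2.3}$$

**Definition 2.1.** An operator $A$ is *pseudo-monotone on $H$* if, for all $x,y\in H$,

$$\langle Ax,y-x\rangle\ge0\ \Longrightarrow\ \langle Ay,y-x\rangle\ge0.$$

The next lemma is the elementary half of Minty's lemma.

**Lemma 2.2.** *If $A$ is continuous and $z\in C\setminus\Omega$, then $\langle Au,z-u\rangle>0$ for some $u\in C$.*

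*Proof.* Choose $c\in C$ with $\langle Az,z-c\rangle>0$, and put $u=z+t(c-z)$. For small $t\in(0,1)$ we have $\langle Au,z-u\rangle=t\langle Au,z-c\rangle>0$. □

**Lemma 2.3** (Opial [10]). *Let $F\subset H$ be nonempty. Suppose that $\lim_n\|x_n-p\|$ exists for every $p\in F$, and that every weak sequential cluster point of $\{x_n\}$ lies in $F$. Then $\{x_n\}$ converges weakly to a point of $F$.*

## 3. Main Results

The standing assumptions of this section are exactly those of [7]: $A$ is pseudo-monotone and $L$-Lipschitz on $H$, and $\Omega\ne\emptyset$. We put $\sigma=\sqrt5-2$, so that

$$\sigma^2+4\sigma=1,\qquad 0<\sigma<\tfrac14.$$

---

**Algorithm 1** ([7, Algorithm 2])

**Initialization:** Choose $\gamma>0$, $l\in(0,1)$, $\mu\in(0,\frac13]$, a non-decreasing sequence $\{\alpha_n\}\subset[0,\sigma]$, and $x_0,x_1\in H$. For $n\ge1$, proceed as follows.

**Step 1.** Put $w_n=x_n+\alpha_n(x_n-x_{n-1})$.

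**Step 2.** Let $\lambda_n$ be the largest $\lambda\in\{\gamma,\gamma l,\gamma l^2,\dots\}$ for which $y=P_C(w_n-\lambda Aw_n)$ satisfies

$$\lambda\|Aw_n-Ay\|\le\mu\|w_n-y\|. \tag{3.1}$$

Put $y_n=P_C(w_n-\lambda_nAw_n)$.

**Step 3.** If $y_n=w_n$, stop. Otherwise put $x_{n+1}=y_n-\lambda_n(Ay_n-Aw_n)$.

---

If the algorithm stops, then $w_n\in\Omega$ by (2.1). From now on we consider a run that does not stop.

**Lemma 3.1.** *The search terminates, and $\lambda_n\ge\min\{\gamma,\mu l/L\}$.*

*Proof.* Every $\lambda\le\mu/L$ satisfies (3.1). Hence either $\lambda_n=\gamma$, or the rejected value $\lambda_n/l$ exceeds $\mu/L$. □

**Lemma 3.2.** *For all $u\in C$ and $p\in\Omega$,*

$$\lambda_n\langle Ay_n,y_n-u\rangle\le\langle w_n-x_{n+1},y_n-u\rangle, \tag{3.2}$$

$$\tfrac23\|w_n-y_n\|\le\|w_n-x_{n+1}\|\le\tfrac43\|w_n-y_n\|, \tag{3.3}$$

$$\|x_{n+1}-p\|^2+\tfrac12\|w_n-x_{n+1}\|^2\le\|w_n-p\|^2. \tag{3.4}$$

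*Proof.* Since $w_n-\lambda_nAw_n-y_n=w_n-x_{n+1}-\lambda_nAy_n$, inequality (3.2) is (2.1). By (3.1), $\|x_{n+1}-y_n\|\le\frac13\|w_n-y_n\|$, which gives (3.3).

For $u=p$, the left side of (3.2) is nonnegative by pseudo-monotonicity. Therefore (2.2) and (3.3) give

$$\|w_n-p\|^2-\|x_{n+1}-p\|^2\ge\tfrac89\|w_n-y_n\|^2\ge\tfrac12\|w_n-x_{n+1}\|^2.\qquad\square$$

**Lemma 3.3.** *For every $p\in\Omega$, the sequence $\|x_n-p\|$ has a finite limit. Moreover, $w_n-x_{n+1}\to0$ and $x_n-y_n\to0$.*

*Proof.* Put $d_n=x_n-x_{n-1}$, $\varphi_n=\|x_n-p\|^2$ and

$$E_n=\varphi_n-\alpha_n\varphi_{n-1}+\tfrac{1-\sigma}{2}\|d_n\|^2.$$

Young's inequality gives $\varphi_{n-1}\le3\varphi_n+\frac32\|d_n\|^2$. Since $\alpha_n\le\sigma<\frac14$, it follows that

$$E_n\ge\tfrac14\varphi_n. \tag{3.5}$$

By (2.3), inequality (3.4) reads

$$\varphi_{n+1}+\tfrac12\|d_{n+1}-\alpha_nd_n\|^2\le(1+\alpha_n)\varphi_n-\alpha_n\varphi_{n-1}+\alpha_n(1+\alpha_n)\|d_n\|^2.$$

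We expand the square, and use $\alpha_{n+1}\ge\alpha_n$ and $1-\sigma-2\alpha_n-\alpha_n^2\ge1-3\sigma-\sigma^2=\sigma$. This yields

$$\begin{aligned}
2(E_n-E_{n+1})&\ge\sigma\|d_{n+1}\|^2-2\alpha_n\langle d_{n+1},d_n\rangle+(1-\sigma-2\alpha_n-\alpha_n^2)\|d_n\|^2\\
&\ge\tfrac{\sigma+\alpha_n}{2}\|d_{n+1}-d_n\|^2+\tfrac{\sigma-\alpha_n}{2}\|d_{n+1}+d_n\|^2\\
&\ge\tfrac{\sigma}{2}\|d_{n+1}-d_n\|^2.
\end{aligned} \tag{3.6}$$

By (3.5) and (3.6), $\{E_n\}$ converges, $\{x_n\}$ has finite diameter $R$, and $d_{n+1}-d_n\to0$. For each fixed $m\ge1$,

$$m\,d_n=x_{n+m}-x_n-\sum_{j=1}^m(d_{n+j}-d_n),$$

so $\limsup_n\|d_n\|\le R/m$. Thus $d_n\to0$.

Consequently $\varphi_n-\varphi_{n-1}\to0$, and $E_n=(1-\alpha_n)\varphi_n+o(1)$. As $\{\alpha_n\}$ converges to a limit below $1$, the sequence $\{\varphi_n\}$ converges. Finally, $w_n-x_n\to0$ and $w_n-x_{n+1}\to0$, so (3.3) gives $x_n-y_n\to0$. □

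**Lemma 3.4.** *If $y_{n_k}\rightharpoonup z\notin\Omega$, then $\|Ay_{n_k}\|\to0$.*

*Proof.* Since $C$ is weakly closed, $z\in C$. Take $u$ from Lemma 2.2, so that

$$\langle Au,y_{n_k}-u\rangle\to\langle Au,z-u\rangle>0.$$

The sequence $\{y_{n_k}\}$ is bounded and $A$ is Lipschitz, so the functions $v\mapsto\langle Av,y_{n_k}-v\rangle$ are equicontinuous at $u$. Hence there are $r>0$ and $k_0$ such that

$$\langle Av,y_{n_k}-v\rangle\ge0\qquad\text{whenever } \|v-u\|\le r \text{ and } k\ge k_0.$$

For these $v$ and $k$, pseudo-monotonicity gives $\langle Ay_{n_k},y_{n_k}-v\rangle\ge0$. Minimizing over the ball and applying (3.2), we obtain

$$r\|Ay_{n_k}\|\le\langle Ay_{n_k},y_{n_k}-u\rangle\le\lambda_{n_k}^{-1}\langle w_{n_k}-x_{n_k+1},y_{n_k}-u\rangle.$$

The right side tends to $0$ by Lemmas 3.1 and 3.3. □

**Theorem 3.5.** *Let $A$ be pseudo-monotone and Lipschitz on $H$, and let $\Omega\ne\emptyset$. For every non-terminating run of Algorithm 1, exactly one of the following holds:*

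(i) *$\{x_n\}$ converges weakly to an element of $\Omega$;*

(ii) *some subsequence satisfies $y_{n_k}\rightharpoonup z\notin\Omega$ and $\|Ay_{n_k}\|\to0$.*

*In particular, if* (D) *holds, then $\{x_n\}$ converges weakly to an element of $\Omega$.*

*Proof.* By Lemma 3.3, $\{x_n\}$ and $\{y_n\}$ have the same weak cluster points, so (i) excludes (ii). If (ii) fails, Lemma 3.4 places all these points in $\Omega$, and Lemmas 3.3 and 2.3 give (i). Since $y_n\in C$, condition (D) excludes (ii). □

## 4. Examples

We first list cases in which the conclusion of [7, Theorem 3.5] is valid. We then show that alternative (ii) does occur.

**Example 4.1.** For a continuous operator $A$, each of the following implies (D).

(a) $\|Az\|\le\liminf_k\|Au_k\|$ whenever $u_k\in C$ and $u_k\rightharpoonup z$. Indeed, the limit $z\in C$ in (D) then satisfies $Az=0$. This case includes every sequentially weakly continuous $A$, and hence every continuous $A$ when $\dim H<\infty$.

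(b) $A$ is monotone on $C$. Indeed, for $u_k$ and $z$ as in (D) and every $u\in C$,

$$\langle Au,z-u\rangle=\lim_k\langle Au,u_k-u\rangle\le\lim_k\langle Au_k,u_k-u\rangle=0,$$

so $z\in\Omega$ by Lemma 2.2.

(c) $\inf_{u\in C}\|Au\|>0$. In this case (D) is vacuous.

**Example 4.2.** *Fix any $\gamma>0$, $l\in(0,1)$ and $\mu\in(0,\frac13]$, and let $\alpha_n\equiv0$. There are a separable Hilbert space $H$, a Lipschitz pseudo-monotone operator $A$ on $H$, and starting points with the following properties. For $C=H$ we have $\Omega=\{0\}$, the sequence of Algorithm 1 does not converge weakly, and none of its weak cluster points is a solution.*

The idea is to slow down a rotation so that the step lengths are square summable but not summable.

Let $\nu$ be Lebesgue measure on $[0,1]$ plus a unit mass at $1$. Let $H$ be the complex-valued space $L^2(\nu)$, regarded as a real Hilbert space with inner product $\operatorname{Re}\int x\bar y\,d\nu$. Thus

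$$\|x\|^2=|x(1)|^2+\int_0^1|x(s)|^2\,ds.$$

Put $\varepsilon=\mu/17\le1/51$, and define

$$(Mx)(s)=is\,x(s),\qquad h(x)=\varepsilon\big(|x(1)|^2-1\big).$$

The operator $M$ is linear and injective, with $\|M\|\le1$ and $\langle Mx,x\rangle=0$.

**Step 1: the orbit.** Starting from the constant function $x_0=x_1=\sqrt{3/2}$, define

$$a_n=h(x_n),\quad y_n=x_n-a_nMx_n,\quad b_n=h(y_n),\quad x_{n+1}=x_n-b_nMy_n. \tag{4.1}$$

Then $y_n(s)=(1-ia_ns)x_n(s)$ and $x_{n+1}(s)=m_n(s)x_n(s)$, where

$$m_n(s)=1-ib_ns-a_nb_ns^2.$$

Evaluation at $s=1$ gives

$$b_n=a_n+(\varepsilon+a_n)a_n^2,\qquad a_n-a_{n+1}=(\varepsilon+a_n)\theta_n,$$

where $\theta_n=1-|m_n(1)|^2=a_n^2-(b_n-a_n)^2-a_n^2b_n^2$.

Suppose $0<a_n\le\varepsilon$. Then $0\le b_n-a_n\le a_n^2$ and $b_n\le2a_n$, so $\frac12a_n^2\le a_n^2-5a_n^4\le\theta_n\le a_n^2$. Therefore

$$\tfrac{\varepsilon}{2}a_n^2\le a_n-a_{n+1}\le a_n^2, \tag{4.2}$$

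and in particular $0<a_{n+1}<a_n$. Since $a_1=\varepsilon/2$, induction gives these estimates for all $n$.

The left inequality in (4.2) yields $\sum a_n^2<\infty$, so $a_n\to0$. The right one yields $a_{n+1}\ge a_1\prod_{j\le n}(1-a_j)$, which then forces $\sum a_n=\infty$.

Finally, $|m_n(s)|^2\le1-\theta_ns^2\le1$. Hence $\|x_n\|^2\le3$ and $\|y_n\|^2\le3(1+a_n^2)<4$. The set

$$S=\{x_n:n\ge1\}\cup\{y_n:n\ge1\}$$

is therefore contained in the closed ball $B$ of radius $2$ about $0$.

**Step 2: $S$ is closed.** Put $t_n=b_1+\dots+b_{n-1}$, so that $t_n\to\infty$, and put $q_n(s)=e^{it_ns}x_n(s)$. Then

$$q_{n+1}(s)=e^{ib_ns}m_n(s)\,q_n(s).$$

The factors $e^{ib_ns}m_n(s)$ are continuous, have no zeros, and equal $1+O(a_n^2)$ uniformly on $[0,1]$. Hence $q_n$ converges uniformly to a continuous function $q$ without zeros.

Now view $x_n=e^{-it_ns}q_n$ in $L^2([0,1],ds)$. It tends weakly to $0$ by the Riemann–Lebesgue lemma, while its norm tends to the positive norm of $q$. So $\{x_n\}$ has no norm convergent subsequence in that space, and hence none in $H$. The same holds for $\{y_n\}$, because $\|x_n-y_n\|\le2a_n\to0$. Thus $S$ is closed.

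**Step 3: the operator.** Define

$$g(x)=|h(x)|+\varepsilon\operatorname{dist}(x,S),\qquad Ax=\gamma^{-1}g(P_Bx)\,MP_Bx.$$

On $S$ we have $g=h>0$. Off $S$ we have $g>0$ by Step 2. Since $P_Bx=x/\max\{1,\|x\|/2\}$, it follows that $Ax=\kappa(x)Mx$ with $\kappa(x)>0$ for every $x\in H$.

The identity $\langle Mx,y-x\rangle=\langle My,y-x\rangle$ now shows that $A$ is pseudo-monotone on $H$. For $C=H$, injectivity of $M$ gives $\Omega=\{x:Ax=0\}=\{0\}$.

On $B$, the function $g$ is bounded by $3\varepsilon+4\varepsilon=7\varepsilon$ and has Lipschitz constant at most $4\varepsilon+\varepsilon=5\varepsilon$. Thus $x\mapsto g(x)Mx$ has Lipschitz constant at most $7\varepsilon+2\cdot5\varepsilon=\mu$ on $B$. Since $P_B$ is nonexpansive, $A$ is $(\mu/\gamma)$-Lipschitz on $H$.

**Step 4: the run.** By this Lipschitz bound, the first trial value always satisfies (3.1), so $\lambda_n=\gamma$. Since $S\subset B$ and $g=h$ on $S$,

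$$\gamma Ax_n=a_nMx_n,\qquad\gamma Ay_n=b_nMy_n.$$

Hence Algorithm 1 generates exactly the sequences (4.1). It never stops, because $a_nMx_n\ne0$.

As $a_n\to0$, we have $|x_n(1)|\to1$. The map $x\mapsto x(1)$ is weakly continuous, so every weak cluster point $z$ satisfies $|z(1)|=1$ and lies outside $\Omega$. Moreover, $x_n(1)=e^{-it_n}q_n(1)$, where $q_n(1)$ converges, $t_n\to\infty$ and $t_{n+1}-t_n\to0$. Therefore $\{x_n(1)\}$ accumulates at every point of the unit circle, and $\{x_n\}$ does not converge weakly. □

**Remark 4.3.** Example 4.2 satisfies every hypothesis of [7, Theorem 3.5], and also the assumption $\alpha_n\to0$ of [7, Lemma 3.3]. Since $C=H$ and $\lambda_n=\gamma$, its iteration is also that of Korpelevich and of Tseng, with a constant step satisfying $\gamma L\le\frac13$. Thus the weak continuity hypothesis of [3, 12] cannot simply be deleted from those theorems either.
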